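# The Computational Limit of Robust PCA with Random Outliers at Fixed Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Principal Component Analysis (PCA) is commonly analyzed in the haystack model, where $n_1$ random inliers from a subspace of $\mathbb R^m$ are hidden among $n-n_1$ isotropic random outliers. We determine how many inliers a polynomial-time algorithm needs when the subspace has fixed codimension and $n$ is polynomial in $m$. Assuming the subexponential hardness of Learning with Errors (LWE), the answer is $\sqrt{nm}$, up to a factor $m^{\varepsilon}$ for every $\varepsilon>0$. Above this threshold, PCA followed by a few filtering steps recovers the subspace exactly. Below it, no efficient algorithm can find a direction correlated with the normal space, or even tell the data from pure outliers. Without a time limit, $2m$ inliers suffice. The lower bound holds with subexponentially small noise, and for noiseless data recorded to $m^{\Omega(1)}$ bits. It extends to every fixed symmetric, bounded and efficiently samplable distribution of the inliers in the normal directions.

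## I. Introduction

Robust PCA seeks an $r$-dimensional subspace $\mathcal U\subset\mathbb R^m$ from a data set of $n_1$ inliers, which lie in $\mathcal U$, and $n_2$ outliers, which do not. Rahmani and Atia [1] showed that a very simple algorithm, Coherence Pursuit, can succeed when random outliers greatly outnumber the inliers. For $r$ below about $\sqrt m$, their strongest guarantee requires, up to logarithms,
$$\frac{n_1}{r}\gtrsim 1+\sqrt{\frac{n_2}{m}}. \tag{1}$$
The number of outliers may thus be quadratic in the number of inliers. Quadratic tolerance was later proved for subspaces of high relative dimension, including hyperplanes [5].

On the other hand, $r+1$ noiseless inliers determine $\mathcal U$ almost surely, however many random outliers are present. It is therefore natural to ask whether a better algorithm could remove the square root in (1).

We show that none can when $m-r$ is fixed, assuming that LWE is hard. In this regime, with $n=n_1+n_2$, condition (1) reads $n_1\gtrsim\sqrt{nm}$. We prove that this is the threshold for all polynomial-time algorithms, with the correct exponents of both $n$ and $m$.

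### A. The inlier-outlier structure

Let $k=m-r$ and $Q=\mathcal N(0,I_m)$. Let $W$ be a uniformly random $m\times k$ matrix with orthonormal columns, and put $\mathcal U=\operatorname{col}(W)^\perp$.

**Data Model 1 (haystack).** The data consist of $n_1$ inliers drawn from $\mathcal N(0,P_{\mathcal U}+\eta^2WW^T)$ and $n_2$ outliers drawn from $Q$. The points are independent given $W$ and are presented in random order.

With $\eta=0$ and normalized points, this is Assumption 1 of [1]. We also use a more general model with independent labels.

**Data Model 2.** Fix a symmetric, compactly supported, efficiently samplable law $\mu$ on $\mathbb R^k$. Let $Q_{W,\mu}$ be the law of $Wv+P_{\mathcal U}g$, with $v\sim\mu$ and $g\sim Q$ independent. Draw $n$ independent points from $(1-\alpha)Q+\alpha Q_{W,\mu}$. Then replace each point $x$ by $\sqrt{1-\eta^2}\,x+\eta g'$, with a fresh $g'\sim Q$.

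The choice $\mu=\delta_0$ gives the haystack model with a binomial number of inliers.

### B. Notation and definitions

All limits are as $m\to\infty$. *Efficient* means computable by randomized circuits of size $m^{O(1)}$, and *negligible* means $m^{-\omega(1)}$.

The Euclidean and spectral norms are written $\|\cdot\|$, and $\|f\|_2$ is the norm in $L^2(Q)$. A *frame* is a matrix with orthonormal columns. The projector onto a subspace $\mathcal S$ is $P_{\mathcal S}$. The standard Gaussian densities on $\mathbb R^m$ and $\mathbb R^k$ are $\varphi$ and $\varphi_k$, and $\mathbb T=\mathbb R/\mathbb Z$. We write $\mathrm{PP}(\lambda)$ for a Poisson process with intensity measure $\lambda$, and $\approx$ for total variation distance $o(1)$.

**Assumption 1 (subexponential LWE).** There is $c_0\in(0,1/4)$ for which the following holds for all large $\ell$. Let $\beta_\ell=2^{-\ell^{c_0}}$, let $q_\ell$ be the least prime above $\ell/\beta_\ell$, and let $T=2^{\ell^{1/2+c_0}}$. For a uniform secret $z\in\mathbb Z_{q_\ell}^\ell$, consider independent samples
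$$\big(u,\ \langle u,z\rangle/q_\ell+e \bmod 1\big),\qquad u\text{ uniform in }\mathbb Z_{q_\ell}^\ell,\quad e\sim\mathcal N(0,\beta_\ell^2).$$
No circuit of size $T$ distinguishes these from uniform samples with advantage $1/T$.

Worst-case lattice problems with approximation factor $\tilde O(\ell/\beta_\ell)$ reduce quantumly to this problem [12], [13]. The known attacks take time about $2^{\ell^{1-c_0}}$.

## II. Related Work

The haystack model was named in [2] and is a standard benchmark for robust subspace recovery [3]. Dual Principal Component Pursuit [4] was designed for small codimension. Zhu et al. [5] showed that it tolerates $n_2\lesssim n_1^2/(rm\log^2m)$ random outliers.

For data in general position, Hardt and Moitra [6] recover $\mathcal U$ when the inlier fraction exceeds $r/m$. Lerman and Zhang [7] treat the boundary case using Tyler's estimator. Hardt and Moitra also prove hardness below $r/m$, but for worst-case data. Random instances remain tractable far below that fraction.

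Average-case evidence is available for related regression problems. Diakonikolas et al. [8] prove a statistical query lower bound for noiseless regression with a specially chosen contamination law. Compton and Schramm [9] prove one for a planted Gaussian regression model. Lower bounds against restricted classes of algorithms can mislead on nearly noiseless problems: lattice reduction defeats some of them [11], and the low-degree method fails on an instance of robust subspace recovery itself [10].

The closest reductions are those for continuous LWE, due to Bruna, Regev, Song and Tang [14] and to Gupte, Vafa and Vaikuntanathan [15]. Their hard distributions put some points near a hidden hyperplane, but all the other points lie near parallel hyperplanes. The outliers are therefore highly structured. Vafa and Vaikuntanathan [16] derive nearly tight thresholds from lattice problems for the symmetric perceptron and for number partitioning.

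We borrow several tools. The passage from torus samples to Gaussian samples and the use of sparse secrets come from [15]. The lossy-matrix argument comes from [17], and the splitting of Gaussian noise in the presence of linear hints from [18]. The use of rejection sampling to reach a planted law in total variation follows [19].

### A. Motivation and summary of contributions

Two features of the haystack model obstruct the earlier reductions.

**Prescribed outliers.** The outliers must be standard Gaussian, even to an observer who knows $\mathcal U$. The reduction cannot shape them to conceal the inliers.

**Limited sample size.** The problem becomes easy once $n\gg m/\alpha^2$, while LWE stays hard for any polynomial number of samples. A reduction that handles each sample independently therefore cannot work.

To our knowledge, this paper gives the first reduction from a standard hardness assumption to the haystack model. Our contributions are:

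- Hardness of detection in Data Model 2 when $\alpha n\le m^{-\varepsilon}\sqrt{nm}$ (Theorem 3).
- Hardness of even weak recovery in Data Model 1 when $n_1\le m^{-\varepsilon}\sqrt{nm}$ (Theorem 4).
- A matching efficient algorithm, and an inefficient one that needs only $2m$ inliers (Theorem 5). These use standard arguments.

## III. Proposed Reduction

The reduction hides an LWE key inside $W$ and merges three independent streams of points.

One stream uses LWE samples to compute $W^Tx$ modulo a fine random lattice, and moves $x$ onto that lattice. Points that land at its origin become inliers. Because each point has its own lattice, the remaining points are Gaussian, except for a thin hole around the inliers.

An observer who knows $W$ can see this hole once $n_1\gg\sqrt n$. To reach $\sqrt{nm}$, we must fill the hole without knowing $W$. The other two streams do this. One supplies the low frequencies of the hole from noisy hints about $W$. The other supplies the high frequencies from LWE samples with a very sparse key.

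Both filling streams make errors. The errors depend on random directions that the observer does not know, and they are statistically invisible while $n\alpha^2$ is polynomially smaller than $m$.

### A. Parameters and oracles

Fix $\varepsilon\in(0,1/2]$ and $C\ge1$. Suppose that $m\le n\le m^C$ and $0<\alpha n\le m^{-\varepsilon}\sqrt{nm}$. Set
$$\tau=\frac{\varepsilon}{20k},\quad \sigma=m^{-\tau},\quad h=m^{-5\tau},\quad d=\lceil m^\tau\rceil,\quad L=\lceil1/\tau\rceil,$$
$$j=\Big\lceil\frac{\log m}{\log\log m}\Big\rceil,\quad N=(j+1)d,\quad c=\frac{\tau c_0}{4}.$$
Note that $e^{O(j)}=m^{o(1)}$.

The key is $s=(s',s'')\in\mathbb Z^N$. The part $s'\in\{0,1\}^{jd}$ has one uniformly placed $1$ in each of $j$ blocks of length $d$. The part $s''$ is independent and uniform in $\{0,\dots,d^2-1\}^d$. Put
$$S=\operatorname{diag}(I_{jd},d^{-3}I_d),\qquad \zeta=\|Ss\|\in[\sqrt j,2\sqrt j],\qquad \theta=Ss/\zeta.$$
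Let $\ell_1=\lceil(\log m)^{2/(1+1.5c_0)}\rceil$ and $\ell_2=\lceil\sqrt d\rceil$. Let $\nu_1^2=4j\beta_{\ell_1}^2$ and $\nu_2^2=2\beta_{\ell_2}^2(\|s\|^2+d^6)$. Then $\nu_1=o(1)$ and $\nu_2\le m^{O(1)}2^{-m^{2c}}$.

The two *keyed oracles* return fresh pairs $(a,b)$ as follows.

- $\mathcal O_1(\mathbf c)$, for $\mathbf c\in\mathbb R^d$: $a$ is uniform in $\mathbb T^{jd}$, and $b=\langle a,s'\rangle+\langle\mathbf c,s''\rangle+\mathcal N(0,\nu_1^2)\bmod 1$.
- $\mathcal O_2$: $a$ is uniform in $\mathbb T^{N}$, and $b=\langle a,s\rangle+\mathcal N(0,\nu_2^2)\bmod1$.

The *null oracles* return uniform pairs.

### B. The hole and its frequencies

Let $\vartheta$ have a fixed smooth density $g_0$ supported in $[1,2]$, and let $\Omega$ be a uniform orthogonal $k\times k$ matrix. Let $v$ have the law $\tilde\mu$ proportional to $\mu/\varphi_k$. These three are independent. Put $H=h\vartheta\Omega$ and $\Lambda=H\mathbb Z^k$.

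**Lemma 1.** *There are a constant $c_\mu>0$ and a real even function $w$, with $\|w\|_{L^1}=O(1)$, such that*
$$\mathbb E\Big[|\det H|\sum_{t\in v+\Lambda}\varphi_k(t)\,\delta_t\Big]=c_\mu h^k\mu+(1-\psi(t))\varphi_k(t)\,dt,\qquad \psi(t)=\int w(\gamma)e^{\mathrm i\langle\gamma,t\rangle}d\gamma .$$

**Lemma 2.** *There is $\xi_0=\xi_0(L)$ with the following property. For every $\xi\ge\xi_0$, there is an explicit function $\rho_\xi:\mathbb R\to\mathbb C$ with $|\rho_\xi|\le1$ such that, under $\mathcal N(0,1)$, $\rho_\xi$ is orthogonal to all polynomials of degree at most $L$, and $g_\xi(z)=e^{\mathrm i\xi z}(1+\rho_\xi(z))$ has mean zero.*

Let $\Gamma=4\xi_0\sqrt j/\sigma$. Write $\psi=\psi_1+\psi_2$, where $\psi_1$ is the contribution of $\|\gamma\|\le\Gamma$. Define $p$, $\kappa$ and $\varsigma$ by
$$\frac{p\,c_\mu h^k}{1+p}=\frac{\alpha}{1-\alpha},\qquad \kappa=pm^{2\tau},\qquad \varsigma^2=\frac{4\sigma^2}{1-\sigma^2}. \tag{2}$$
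Since $p=O(\alpha m^{\varepsilon/4})$, for large $m$ we have
$$p\le m^{-\varepsilon/2},\qquad np^2m^{3\tau}\le m^{1-\varepsilon}. \tag{3}$$

---

**Algorithm 1: From LWE to Data Model 2**

**Input:** the two oracles and the number $\zeta$.

**1. Hidden subspace.**

**1.1** Draw independent $m\times k$ matrices $Z$ and $E$ with i.i.d. centered Gaussian entries of variances $(1-\sigma^2)/m$ and $\sigma^2/m$. Let $P$ project onto $\operatorname{col}(Z)$. Draw a uniform frame $V=[V_1\cdots V_k]$ in $\operatorname{col}(Z)^\perp$, with blocks of size $m\times N$.

**1.2** Compute
$$G_0=Z+PE,\quad M_0=(E^T(I-P)E)^{1/2},\quad \Sigma=G_0^TG_0+M_0^2,$$
$$W_0=G_0\Sigma^{-1/2},\quad M=M_0\Sigma^{-1/2},\quad J=W_0(W_0^TW_0)^{-1}.$$
Abort unless the singular values of $M$ lie in $[\sigma/2,2\sigma]$.

**2. Low-frequency stream $\Pi_1$.**

**2.1** Draw points $x_i$ from $\mathrm{PP}(2nQ)$ and let $X$ have them as columns. Let $A$ be $(\sqrt m/\varsigma)I_m$ stacked above $\kappa X^T$. Abort unless $\varsigma^2\|A\|^2\le2m$.

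**2.2** Form $AZ/(1-\sigma^2)$ and add independent $\mathcal N(0,I-\varsigma^2AA^T/(4m))$ noise to each column. Call the upper block $(\sqrt m/\varsigma)U$. Call the lower block $Y$, with rows $y_i^T$.

**2.3** With $u_i=\Sigma^{-1/2}U^Tx_i$, compute the real number
$$f_i=\int_{\|\gamma\|\le\Gamma}w(\gamma)\,e^{\varsigma^2\|\gamma\|^2/2+\mathrm i\langle\gamma,u_i\rangle}\Big(1-\varsigma^2\|\gamma\|^2-\mathrm i\big\langle\gamma,u_i-\Sigma^{-1/2}y_i/\kappa\big\rangle\Big)d\gamma .$$
Keep $x_i$ with probability $\operatorname{clip}(\frac12+pf_i)$, where clip projects onto $[\frac14,\frac34]$.

**3. High-frequency stream $\Pi_2$.** Repeat a Poisson($2n$) number of times.

**3.1** Draw $\gamma$ with density $|w|/\|w\|_{L^1}$. If $\|\gamma\|\le\Gamma$, draw $x\sim Q$, keep it with probability $\frac12$, and end this trial.

**3.2** Put $\xi=\|M\gamma\|/\zeta$ and $V_\gamma=\sum_l(M\gamma)_lV_l/\|M\gamma\|$. Draw $z''\sim\mathcal N(0,I_d)$ and obtain $(a,b)$ from $\mathcal O_1(\xi z''/(2\pi d^3))$.

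**3.3** For $i\le jd$, draw $z'_i$ with density $1+\frac12\operatorname{Re}(e^{-2\pi\mathrm ia_i}g_\xi(\cdot))$ relative to $\mathcal N(0,1)$. Draw $x$ from $Q$ conditioned on $V_\gamma^Tx=(z',z'')$. Keep it with probability
$$\tfrac12+p\|w\|_{L^1}\operatorname{sgn}(w(\gamma))\,4^je^{2\pi^2\nu_1^2}\cos\big(2\pi b+\langle\gamma,W_0^Tx\rangle\big).$$

**4. Lattice stream $\Pi_3$.** Repeat a Poisson($4np$) number of times.

**4.1** Draw $H$ and $v$. Call $\mathcal O_2$ $k$ times. Collect the vectors in $\bar B\in\mathbb T^{N\times k}$ and the labels in $b\in\mathbb T^k$.

**4.2** Draw $x$ from $Q$ conditioned on $B_x\equiv\bar B\bmod 1$, where $B_x=\zeta^{-1}S[V_1^Tx\cdots V_k^Tx]MH^{-T}$.

**4.3** Let $t\in H[0,1)^k$ be congruent to $W_0^Tx+Hb-v$ modulo $\Lambda$. Keep $x'=x-Jt$ with probability $\min\{1,\varphi(x')/(2\varphi(x))\}$.

**Output:** Shuffle the kept points and take the first $n$, aborting if there are fewer. Apply $x\mapsto\sqrt{1-\eta^2}\,x+\eta g'$ to each, with fresh $g'\sim Q$.

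---

The subspace planted by the algorithm is defined through the key, which the algorithm never sees:
$$F=[V_1\theta\cdots V_k\theta],\qquad G=G_0+FM_0,\qquad W=G\Sigma^{-1/2}=W_0+FM. \tag{4}$$
The frame $F$ is uniform in $\operatorname{col}(Z)^\perp$, so $(Z,G)$ has the law of $(Z,Z+E)$. Hence $G$ has i.i.d. $\mathcal N(0,1/m)$ entries, $\Sigma=G^TG$, and $W$ is a uniform frame.

If Step 1 does not abort, then $W_0^TV=0$ and $W_0^TW_0=I-M^TM$ give
$$\|W^TV\|\le2\sigma,\qquad W^TJ=I,\qquad\|J\|\le2. \tag{5}$$

### C. Computational complexity

As usual, we describe the reduction over the reals. All integrals have fixed dimension, and all acceptance probabilities are needed only to inverse-polynomial accuracy. Step 4.2 samples $N$ independent $k$-dimensional discrete Gaussians of polynomial width, which can be done by enumeration. The rest is linear algebra with polynomially many bits. Algorithm 1 is therefore efficient.

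## IV. Theoretical Investigations

In this section $k\ge1$, $C\ge1$ and $\varepsilon\in(0,1/2]$ are fixed, and $m\le n\le m^C$. The proofs are in Sections V and VI.

### A. Hardness below the threshold

**Theorem 3.** *Under Assumption 1 there is $c>0$ such that the following holds. If*
$$\alpha n\le m^{-\varepsilon}\sqrt{nm}\qquad\text{and}\qquad 2^{-m^c}\le\eta\le1,$$
*then every efficient test distinguishes Data Model 2 from $Q^{\otimes n}$ with advantage $o(1)$.*

**Theorem 4.** *Under Assumption 1 there is $c>0$ such that the following holds. Suppose the data follow Data Model 1 with*
$$n_1\le m^{-\varepsilon}\sqrt{nm}\qquad\text{and}\qquad 2^{-m^c}\le\eta\le\tfrac12 .$$
*Then every efficiently computed unit vector $\hat v$ satisfies $\|W^T\hat v\|\le m^{-1/5}$ with probability $1-o(1)$.*

*The same holds for $\eta=0$ if the points, normalized or not, are rounded to at most $m^c/2$ binary places.*

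Thus every normal vector that an efficient algorithm proposes lies almost entirely inside $\mathcal U$.

### B. Recovery above the threshold

We measure the error of an estimated $m\times k$ normal frame $\hat W$ by $\|P_{\mathcal U}\hat W\|$.

**Theorem 5.** *In Data Model 1, each of the following holds with probability $1-o(1)$.*

*(a) If $n_1\ge m^{\varepsilon}\sqrt{nm}$ and $\eta\le n^{-3}$, a polynomial-time algorithm that is given $n_1$ achieves error $O(\eta)$. Recovery is exact if $\eta=0$.*

*(b) If $n_1\ge2m$ and $\eta\le n^{-11}$, then $\mathcal U$ is within distance $n^{-10}$ of $2m$ data points. Every $r$-dimensional subspace with this property has error at most $1/n$.*

**Remark 1.** For $n=m^3$, for example, $2m$ inliers determine a hyperplane, but efficient recovery needs $m^{2-o(1)}$. No efficient algorithm can improve on (1) by a polynomial factor uniformly in $r$.

**Remark 2.** The lower bounds are conditional on Assumption 1 and concern fixed codimension. They do not give the threshold when $m-r$ grows polynomially. They also do not cover noiseless data given to unlimited precision.

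## V. Proofs of the Main Results

**Proof of Theorem 3**

Let $\Theta=(Z,E,V,s)$, and for $i=1,2$ let
$$\lambda_i(x)=2n\big(\tfrac12+p\psi_i(W^Tx)\big).$$
Step 1 aborts with probability $o(1)$ by Gaussian concentration. So does Step 2.1, because $\|X\|^2=O(n)$ with high probability and $\varsigma^2\kappa^2n=o(m)$ by (3).

We use four lemmas, proved in Section VI. In the last three, Algorithm 1 is run with the correct $\zeta$.

**Lemma 6.** *Under Assumption 1, every efficient algorithm distinguishes the keyed oracles from the null oracles with advantage $o(1)$.*

**Lemma 7.** *We have $(G,\Pi_1)\approx(G,\mathrm{PP}(\lambda_1Q))$. With $\Pi_1$ suitably defined on the abort events, the mutual information satisfies $I(\Pi_1;\Theta\mid G)\le m^{1-\varepsilon}$.*

**Lemma 8.** *With keyed oracles, $(G,\Pi_1,\Pi_2)\approx(G,\Pi_1,\mathrm{PP}(\lambda_2Q))$, where the last process is independent of $\Pi_1$ given $G$. With null oracles, $\Pi_2$ is an independent $\mathrm{PP}(nQ)$.*

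**Lemma 9.** *Fix $\Theta$ for which Step 1 does not abort. With keyed oracles, $\Pi_3$ can be coupled with*
$$\mathrm{PP}\big(2np\,(1-\psi(W^Tx))\,Q+2np\,c_\mu h^kQ_{W,\mu}\big)$$
*so that, with probability $1-o(1)$, their points match one to one within distance $m^{O(1)}2^{-m^{2c}}$. With null oracles, $\Pi_3\approx\mathrm{PP}(2npQ)$. Both bounds are uniform in $\Theta$.*

*Keyed oracles.* The three streams are independent given $\Theta$. Because $\eta\ge2^{-m^c}$, the final noise turns the displacements in Lemma 9 into total variation $o(1)$. We may therefore replace the streams by the three ideal processes, independent given $G$. Since $\psi_1+\psi_2=\psi$, their intensities sum to
$$2n(1+p)\,Q+2np\,c_\mu h^kQ_{W,\mu}.$$
This process has at least $n$ points with probability $1-o(1)$. By (2), the output is within $o(1)$ of Data Model 2.

*Null oracles.* Define $W$ by (4), using a dummy key. Up to $o(1)$, the points before the final noise are i.i.d. given $W$. Their density relative to $Q$ is proportional to $1+p+p\psi_1(W^Tx)$. Write this density as $1+g(W^Tx)$.

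The function $g$ is even, has mean zero, and is $O(p)$. In particular, it is orthogonal to polynomials of degree at most $1$. Let $W'$ be an independent copy of $W$. By Lemma 10(a) below, the $\chi^2$-divergence of the output from $Q^{\otimes n}$ is at most
$$\mathbb E\Big(1+\int g(W^Tx)g(W'^Tx)\,dQ\Big)^n-1\le\mathbb E\,e^{O(np^2)\|W^TW'\|^2}-1 .$$
This is $o(1)$ by (3) and Lemma 10(b).

*Removing the knowledge of $\zeta$.* Suppose a test has advantage at least a constant $a>0$ for infinitely many $m$. Then for at least a fraction $a/3$ of keys, running Algorithm 1 with the correct $\zeta$ and applying the test gives an acceptance probability that differs by at least $a/2$ from its null value.

There are at most $d^5+1$ possible values of $\zeta$. For each, use repeated runs to estimate two acceptance probabilities within $a/16$: one with the given oracles, and one with simulated null oracles. Accept if some pair of estimates differs by more than $a/4$.

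This procedure accepts null oracles with probability $o(1)$ and keyed oracles with probability at least $a/3-o(1)$. That contradicts Lemma 6. ∎

**Proof of Theorem 4**

We may assume $\varepsilon\le1/20$. Suppose an algorithm achieves $\|W^T\hat v\|>m^{-1/5}$ with probability at least $a>0$ for infinitely many $m$. We build a test for $2n$ points from Data Model 2 with $\mu=\delta_0$ and $\alpha=2m^{-\varepsilon}\sqrt{m/n}$. Theorem 3 applies to these data with parameters $\varepsilon/2$ and $C+1$.

For $t=0,\dots,n$, take the first $n$ points and replace the first $t$ of them by fresh draws from $Q$. Shuffle, and run the algorithm to get $\hat v_t$. Accept if, for some $t$, the average of $\langle\hat v_t,x\rangle^2$ over the last $n$ points is below $1-n^{-1/2}\log m$.

Under $Q^{\otimes2n}$, Bernstein's inequality and a union bound show that the test accepts with probability $o(1)$.

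In the planted case, the first $n$ points contain at least $n_1$ inliers with probability $1-o(1)$. Let $t^*$ be the first $t$ at which exactly $n_1$ remain. It depends only on the inlier labels, so the corresponding input follows Data Model 1 exactly. Hence, with probability at least $a-o(1)$, a fresh point $x$ satisfies
$$\mathbb E_x\langle\hat v_{t^*},x\rangle^2=1-\alpha(1-\eta^2)\|W^T\hat v_{t^*}\|^2\le1-m^{1/20}n^{-1/2}.$$
The test therefore accepts with probability at least $a-o(1)$, contradicting Theorem 3.

For the last claim, couple each noiseless inlier $x$ with $x+\eta Wg$, where $g\sim\mathcal N(0,I_k)$ and $\eta=2^{-m^c}$. With probability $1-o(1)$ over $W$, every coordinate of $x$ and of $x/\|x\|$ has density at most $m^{O(1)}$. The two rounded data sets thus differ with probability at most $m^{O(1)}2^{-m^c/2}+o(1)$. ∎

**Proof of Theorem 5**

(a) We use standard Gaussian matrix concentration and subspace perturbation bounds [20]. Put $e_t=m^{-\varepsilon/2-t\varepsilon/3}$, and let $t^*=O(1)$ be the first index with $e_{t^*}\le n^{-2}$. Then $e_{t^*}\ge\eta$.

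Split the data at random into $t^*+2$ batches, and put $b=n_1/(t^*+2)$. Since $n_1\ge m^{1+2\varepsilon}$, each batch has $b(1+O(m^{-\varepsilon}))$ inliers. This estimate and those below hold with probability $1-o(1)$.

In the first batch, $\sum xx^T$ is a multiple of the identity, minus $b(1+o(1))WW^T$, plus an error of norm $O(\sqrt{nm})$. Its bottom $k$ eigenvectors therefore have error $O(m^{-\varepsilon})\le e_0$.

Suppose $\hat W$ has error at most $e=e_t$, and let $\hat P=I-\hat W\hat W^T$. On a fresh batch, compute
$$W^+=\hat W-\frac1b\sum_{x:\ \|\hat W^Tx\|\le e\log m}\hat Pxx^T\hat W .$$
All inliers of the batch enter the sum. After division by $b$, they contribute $\hat PP_{\mathcal U}\hat W+O(em^{-\varepsilon}+e^2)$.

For an outlier, $\hat Px$ is independent of $\hat W^Tx$. Conditioning on the latter shows that the outliers contribute $O(e\sqrt{nm}\log m/b)=O(em^{-\varepsilon}\log m)$.

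Moreover,
$$P_{\mathcal U}(\hat W-\hat PP_{\mathcal U}\hat W)=P_{\mathcal U}\hat W\,\hat W^TP_{\mathcal U}\hat W$$
has norm at most $e^3$. Since $(W^+)^TW^+\succeq I$, orthonormalizing $W^+$ gives error at most $e_{t+1}$.

In the last batch, the slab $\|\hat W^Tx\|\le e_{t^*}\log m$ contains every inlier and no outlier. The noiseless part of these points has $r$-th singular value of order $\sqrt b$, and their noise has norm $O(\eta\sqrt b)$. PCA on them therefore has error $O(\eta)$.

(b) With probability $1-o(1)$, all inliers are within $n^{-10}$ of $\mathcal U$ and all points have norm at most $n$. Suppose a unit vector $v$ with $\|P_{\mathcal U}v\|\ge1/n$ satisfies $|\langle v,x\rangle|\le n^{-10}$ for $2m$ data points.

A point $v_0$ of a fixed $n^{-11}$-net of the sphere then has $\|P_{\mathcal U}v_0\|\ge1/(2n)$ and $|\langle v_0,x\rangle|\le2n^{-10}$ for those data points. For a given such $v_0$, each data point satisfies this inequality with probability at most $4n^{-9}$. The union bound gives
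$$(3n^{11})^m\,n^{2m}\,(4n^{-9})^{2m}=o(1).\qquad∎$$

## VI. Proofs of Intermediate Results

We first record three standard facts.

**Lemma 10.**

*(a) Let $V$ be a frame. Suppose $f$ depends only on $V^Tx$ and is orthogonal in $L^2(Q)$ to polynomials of degree at most $l$. Suppose $g$ depends only on $P_{\mathcal S}x$. Then*
$$\Big|\int fg\,dQ\Big|\le\|P_{\mathcal S}V\|^{l+1}\|f\|_2\|g\|_2 .$$

*(b) Let $V$ be a rotation-invariant random $m'\times a$ matrix with $\|V\|\le1$, and let $\mathcal S$ be a fixed subspace of dimension $b$. Then $\mathbb P(\|P_{\mathcal S}V\|\ge t)\le9^{a+b}e^{-m't^2/8}$. In particular, $\mathbb E\,e^{T\|P_{\mathcal S}V\|^2}\to1$ if $a,b=O(1)$ and $T=o(m')$.*

*(c) Let $\lambda,\lambda',\lambda_0$ be bounded intensities relative to $Q$, with $\lambda_0$ bounded away from zero. Put*
$$K(\lambda,\lambda')=\int\frac{(\lambda-\lambda_0)(\lambda'-\lambda_0)}{\lambda_0}\,dQ .$$
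*The likelihood ratios of $\mathrm{PP}(\lambda Q)$ and $\mathrm{PP}(\lambda'Q)$ with respect to $\mathrm{PP}(\lambda_0Q)$ have inner product $e^{K(\lambda,\lambda')}$. The Kullback–Leibler divergence of $\mathrm{PP}(\lambda Q)$ from $\mathrm{PP}(\lambda_0Q)$ is at most $K(\lambda,\lambda)$.*

*Proof.* For (a), use the singular bases of $P_{\mathcal S}V$. Conditioning on $P_{\mathcal S}x$ sends each product Hermite polynomial to its counterpart on $\mathcal S$, multiplied by the matching product of singular values.

For (b), apply the spherical cap bound on $\frac14$-nets of the two unit spheres, and then integrate the tail.

The identity in (c) is the exponential formula for Poisson processes. The divergence bound follows from it by Jensen's inequality. ∎

**Proof of Lemma 1**

First take $h=1$ and $v=0$, and omit the factor $\varphi_k$. The origin contributes mass $\mathbb E\vartheta^k$. In polar coordinates, the other lattice points contribute the density
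$$\|t\|^{-k}\sum_{z\in\mathbb Z^k}\Phi(z/\|t\|),\qquad \Phi(y)=\frac{g_0(1/\|y\|)}{|\mathbb S^{k-1}|\,\|y\|^{k+1}} .$$
The function $\Phi$ is smooth, is supported in $\frac12\le\|y\|\le1$, and has integral $1$.

Write the density as $1-\Psi(t)$. Then $\Psi=1$ for $\|t\|<1$. Poisson summation gives $\Psi(t)=-\sum_{z\ne0}\hat\Phi(\|t\|z)$, so $\Psi$ and all its derivatives decay faster than any power. Thus $\Psi$ is a radial Schwartz function, and $\Psi(t)=\int w_0(\gamma)e^{\mathrm i\langle\gamma,t\rangle}d\gamma$ for a real even Schwartz function $w_0$.

Scaling by $h$ and shifting by $v$ gives the measure
$$h^k\,\mathbb E[\vartheta^k]\,\tilde\mu+(1-\psi(t))\,dt,\qquad \psi(t)=\mathbb E\,\Psi((t-v)/h).$$
By the symmetry of $v$, we can take $w(\gamma)=h^kw_0(h\gamma)\,\mathbb E\cos\langle\gamma,v\rangle$. Finally, multiply by $\varphi_k$ and note that $\varphi_k\tilde\mu$ is a constant multiple of $\mu$. ∎

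**Proof of Lemma 2**

Let $z\sim\mathcal N(0,1)$. Choose functions $b_0,\dots,b_L$, polynomial on $[-1,1]$ and zero elsewhere, with $\mathbb E[b_l(z)z^{l'}]=\mathbf 1\{l=l'\}$ for $l'\le L$. They exist because the corresponding Gram matrix is invertible. The function
$$f(t)=e^{-\mathrm i\xi t}-\sum_{l\le L}\mathbb E[z^le^{-\mathrm i\xi z}]\,b_l(t)$$
is orthogonal to polynomials of degree at most $L$.

The coefficients in the sum tend to zero as $\xi\to\infty$. For large $\xi$ we therefore have $|f|\le2$ and $|\mathbb E[e^{\mathrm i\xi z}f(z)]|\ge\frac12$. Take
$$\rho_\xi=-e^{-\xi^2/2}f\big/\mathbb E[e^{\mathrm i\xi z}f(z)].\qquad∎$$

**Proof of Lemma 6**

For $\ell\in\{\ell_1,\ell_2\}$ we have $2^{\ell^{1/2+c_0}}=m^{\omega(1)}$. Efficient algorithms thus have negligible advantage against LWE in these dimensions. By a hybrid argument, the same holds for polynomially many independent secrets that share the vectors $u$.

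Write $q=q_\ell$ and $\beta=\beta_\ell$. For an integer vector $t$ with $\|t\|\le B$, where $B\ge1$, consider two sources of samples modulo $1$:
$$\text{plain: }\ (a,\ \langle a,t\rangle+e),\qquad a\text{ uniform},\quad e\sim\mathcal N(0,2\beta^2(\|t\|^2+B^2));$$
$$\text{lossy: }\ (D^Tu/q+f,\ \langle u,Dt\rangle/q+e'),\qquad f\sim\mathcal N(0,2\beta^2I),\quad e'\sim\mathcal N(0,2\beta^2B^2).$$
Here $D$ is a hidden uniform matrix over $\mathbb Z_q$ with $\ell$ rows, fixed across samples, and $u\in\mathbb Z_q^\ell$ is fresh and uniform.

*(i) The two sources are indistinguishable, even given $t$.* A lossy sample has label $\langle a,t\rangle+e$ with $e=e'-\langle f,t\rangle$, which has the required variance. Given $e$, the vector $f$ is Gaussian with covariance
$$2\beta^2\Big(I-\frac{tt^T}{\|t\|^2+B^2}\Big)\succeq\beta^2I.$$
So $f=f_0+f_1$, where $f_0\sim\mathcal N(0,\beta^2I)$ is independent of $(f_1,e)$. By LWE we may replace $D^Tu/q+f_0$ by a uniform vector. This gives the plain source.

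*(ii) Suppose $t$ is hidden and uniform on at least $mq^\ell$ vectors that are distinct modulo $q$. Then the lossy source is indistinguishable from uniform.* By the leftover hash lemma, $(D,Dt)$ is within $m^{-1/2}$ of uniform. After this replacement, each coordinate of a sample is an LWE label with its own independent secret, plus extra noise.

The oracle $\mathcal O_1(0)$ is the plain source with $\ell=\ell_1$, $t=s'$ and $B=\sqrt j$. There are $d^j$ choices of $s'$, and
$$\ell_1\log q_{\ell_1}=O\big((\log m)^{2(1+c_0)/(1+1.5c_0)}\big)=o(j\log d).$$
By (i) and (ii), $\mathcal O_1(0)$ on its own is indistinguishable from uniform.

Now consider both oracles. The oracle $\mathcal O_2$ is the plain source with $\ell=\ell_2$, $t=s$ and $B=d^3$. Here $\ell\log q=o(d)$ and $q>d^2$. We make five changes in turn.

1. By (i), make $\mathcal O_2$ lossy, with $D=[D'\ D'']$ split according to $(s',s'')$.

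2. Replace $D'$ by $-D''R$, where $R$ is uniform in $\{0,1\}^{d\times jd}$. The leftover hash lemma, applied to each column, shows that this costs negligible total variation.

3. Replace $s''$ by $z+Rs'$, where $z$ is uniform in $\{0,\dots,d^2-1\}^d$. The entries of $Rs'$ lie in $[0,j]$, so this costs at most $j/d=o(1)$.

4. Now $Ds=D''z$, so $\mathcal O_2$ does not depend on $s'$. Also, a sample $(a,b)$ from $\mathcal O_1(0)$ yields the sample $(a-R^T\mathbf c,\ b+\langle\mathbf c,z\rangle)$ from $\mathcal O_1(\mathbf c)$. This map sends uniform pairs to uniform pairs. We may therefore replace $\mathcal O_1$ by its null version.

5. Undo changes 3 and 2, and apply (ii) to make $\mathcal O_2$ null. ∎

**Proof of Lemma 7**

*The law of the hints.* A covariance calculation shows that $Z/(1-\sigma^2)-G$ is independent of $G$ and has i.i.d. $\mathcal N(0,\varsigma^2/(4m))$ entries. Given $(G,X)$, the matrix in Step 2.2 is therefore $AG$ plus standard Gaussian noise. That is,
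$$U=G+\Delta,\qquad y_i=\kappa G^Tx_i+e_i, \tag{6}$$
where $\Delta$ has i.i.d. $\mathcal N(0,\varsigma^2/m)$ entries and $e_i\sim\mathcal N(0,I_k)$. These are independent of each other and of $(G,X)$.

For the analysis, run Step 2 even if Step 1 aborts. If Step 2.1 aborts, generate $U$ from $Z$ with its usual conditional law, which does not involve $X$, and generate $Y$ from (6) with fresh noise. Then (6) always holds, and $X$ is independent of $(G,Z,\Delta)$. Given $(G,\Delta)$, the stream $\Pi_1$ is a Poisson process. Let $\lambda_\Delta$ be its intensity relative to $Q$.

*The law of the stream.* For an $m\times k$ matrix $B$, define
$$f_B(x)=\int_{\|\gamma\|\le\Gamma}w(\gamma)e^{\mathrm i\langle\gamma,W^Tx\rangle}\chi_\gamma(\langle B\gamma,x\rangle)\,d\gamma,\qquad \chi_\gamma(t)=e^{\varsigma^2\|\gamma\|^2/2+\mathrm it}\big(1-\varsigma^2\|\gamma\|^2-\mathrm it\big).$$
With $\bar\Delta=\Delta\Sigma^{-1/2}$, averaging $f_i$ over $e_i$ gives $f_{\bar\Delta}(x_i)$. Since $\varsigma^2\Gamma^2=O(j)$, both $|\chi_\gamma(t)|$ and $|\chi_\gamma'(t)|$ are at most $m^{o(1)}(1+|t|)$.

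Let $F_1$ be the polar factor of $P_{\mathcal U}\Delta$. Given $G$, it is a uniform frame in $\mathcal U$. Outside an event of negligible probability,
$$\|\Sigma-I\|=O(m^{-1/2}\log m),\qquad\|\bar\Delta-\varsigma F_1\|=O(\varsigma m^{-1/2}\log m).$$
When these bounds hold, $\|f_{\bar\Delta}\|_2\le m^{o(1)}$ and $\|f_{\bar\Delta}-f_{\varsigma F_1}\|_2\le m^{-1/2+o(1)}$. Because $p\Gamma/\kappa=m^{-\tau+o(1)}$, we also have
$$|pf_i|\le m^{-\tau+o(1)}\big(1+\|\bar\Delta^Tx_i\|/\varsigma+\|e_i\|\big).$$
By Gaussian tails, clipping has a negligible effect in $L^2(Q)$ on $\lambda_\Delta$. The same is true of
$$\lambda_{F_1}=2n\operatorname{clip}\big(\tfrac12+pf_{\varsigma F_1}\big).$$
By Lemma 10(c), the divergence of $\mathrm{PP}(\lambda_\Delta Q)$ from $\mathrm{PP}(\lambda_{F_1}Q)$ is at most $np^2m^{-1+o(1)}+o(1)=o(1)$. By Pinsker's inequality, we may work with $\lambda_{F_1}$.

Put $\xi=\varsigma\|\gamma\|$ and $t=\varsigma\langle F_1\gamma,x\rangle\sim\mathcal N(0,\xi^2)$. Then
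$$e^{\xi^2/2}\,\mathbb E\big[e^{\mathrm it}(1,\ t,\ t^2)\big]=(1,\ \mathrm i\xi^2,\ \xi^2-\xi^4).$$
It follows that $\mathbb E\chi_\gamma(t)=1$ and $\mathbb E[t\chi_\gamma(t)]=0$. Thus $\chi_\gamma-1$ is orthogonal to polynomials of degree at most $1$.

Up to a negligible error, $\lambda_{F_1}-\lambda_1$ equals $2np$ times the integral of $w(\gamma)e^{\mathrm i\langle\gamma,W^Tx\rangle}(\chi_\gamma-1)$ over $\|\gamma\|\le\Gamma$. Let $F_2$ be an independent copy of $F_1$ given $G$. Apply Lemma 10(a) for each $\gamma$, with $\mathcal S=\operatorname{col}[W\ F_2]$. With reference intensity $\lambda_1$, this gives
$$|K(\lambda_{F_1},\lambda_{F_2})|\le np^2m^{o(1)}\|F_2^TF_1\|^2+o(1).$$
By (3) and Lemma 10(b) and (c), the mixture over $F_1$ has $\chi^2$-divergence $\mathbb Ee^K-1=o(1)$ from $\mathrm{PP}(\lambda_1Q)$. This proves the first claim.

*The information bound.* Given $(G,Z)$, the stream $\Pi_1$ is independent of $\Theta$. The chain rule and data processing give
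$$I(\Pi_1;\Theta\mid G)\le I(\Pi_1;\Delta\mid G)+I(Y;Z\mid G,\Delta,X).$$
The first term is at most the expected divergence of $\mathrm{PP}(\lambda_\Delta Q)$ from $\mathrm{PP}(nQ)$. By Lemma 10(c), this is at most $np^2m^{o(1)}+o(1)$.

For a fixed $X$, the second term is zero if Step 2.1 aborts. Otherwise it equals
$$I(U,Y;Z\mid G)-I(U;Z\mid G)=-\frac k2\log\det\Big(I-\frac{\varsigma^2A^TA}{4m}\Big)+\frac{km}2\log\frac34=-\frac k2\log\det\Big(I-\frac{\varsigma^2\kappa^2XX^T}{3m}\Big).$$
The eigenvalues subtracted in the last determinant are at most $\frac13$. The expectation is therefore $O(\varsigma^2\kappa^2n)=O(np^2m^{2\tau})$, and (3) finishes the proof. ∎

**Proof of Lemma 8**

*The intensity given $\Theta$.* Assume Step 1 does not abort. Then $\|\gamma\|>\Gamma$ implies $\xi\ge\xi_0$. The acceptance probability in Step 3.3 lies in $[0,1]$, because $p4^j=o(1)$.

By Lemma 2, the function $1+\frac12\operatorname{Re}(e^{-2\pi\mathrm ia}g_\xi(z))$ is nonnegative and integrates to $1$ in each variable separately. Hence $x\sim Q$ for every $\gamma$. Given $(x,\gamma)$, the $a_i$ are independent, with $\mathbb E\,e^{2\pi\mathrm ia_i}=g_\xi(z_i')/4$.

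With null oracles, $b$ is independent and uniform. Each $x$ is then kept with probability $\frac12$, which proves the null claim.

With keyed oracles, (4) gives
$$\langle\gamma,W^Tx\rangle=\langle\gamma,W_0^Tx\rangle+\xi\langle s',z'\rangle+\xi d^{-3}\langle s'',z''\rangle.$$
Consequently,
$$4^je^{2\pi^2\nu_1^2}\,\mathbb E\big[e^{2\pi\mathrm ib+\mathrm i\langle\gamma,W_0^Tx\rangle}\mid x,\gamma\big]=e^{\mathrm i\langle\gamma,W^Tx\rangle}\prod_{i:\,s_i'=1}(1+\rho_\xi(z_i')).$$
Given $\Theta$, the stream $\Pi_2$ is therefore Poisson, with intensity
$$\lambda_\Theta=\lambda_2+2np\operatorname{Re}\int_{\|\gamma\|>\Gamma}w(\gamma)e^{\mathrm i\langle\gamma,W^Tx\rangle}R_\gamma\,d\gamma,\qquad R_\gamma=\prod_{i:\,s_i'=1}(1+\rho_\xi(z_i'))-1 .$$
The function $R_\gamma$ depends only on $V^Tx$ and is bounded by $2^j+1=m^{o(1)}$. Expanding the product shows that it is orthogonal to polynomials of degree at most $L$.

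Take two non-aborting values $\Theta,\Theta'$ with the same $G$, and let $\mathcal S=\operatorname{col}[W\ V']$. With reference intensity $\lambda_2$, Lemma 10(a) and (3) give
$$|K(\lambda_\Theta,\lambda_{\Theta'})|\le m^{1-\varepsilon}\|P_{\mathcal S}V\|^{L+1}. \tag{7}$$

*Small overlaps.* Call the pair *bad* if $\|P_{\mathcal S\cap\mathcal U}V\|>\sigma$. For any other pair, (5) gives $\|P_{\mathcal S}V\|\le3\sigma$. The right side of (7) is then at most $m^{-\varepsilon}$ for large $m$.

Let $\mathcal P$ be the law of $\Theta$ given $G$. Under $\mathcal P$, the matrix $P_{\mathcal U}V$ is invariant under rotations of $\mathcal U$. By Lemma 10(b), for every fixed $\Theta'$,
$$\mathcal P(\text{bad})\le9^{2kN}e^{-(m-k)\sigma^2/8}\le\exp(-m^{1-3\tau}). \tag{8}$$

*Conditioning on the first stream.* Let $\mathcal P_1$ be the law of $\Theta$ given $(G,\Pi_1)$. Let $\mathcal P_2$ be its restriction to the non-aborting values at which
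$$d\mathcal P_1/d\mathcal P\le\exp(m^{1-\varepsilon/2}).$$
By Lemma 7, the logarithm of this density ratio has mean at most $m^{1-\varepsilon}$. Its negative part has mean at most $1$. By Markov's inequality, the total mass $|\mathcal P_2|$ has expectation $1-o(1)$.

Let $\mathcal L$ be the density of $\int\mathrm{PP}(\lambda_\Theta Q)\,d\mathcal P_2$ with respect to $\mathrm{PP}(\lambda_2Q)$. Under the latter law, Lemma 10(c), (7) and (8) give
$$\mathbb E(\mathcal L-|\mathcal P_2|)^2=\iint(e^K-1)\,d\mathcal P_2\,d\mathcal P_2\le e^{m^{-\varepsilon}}-1+\exp\big(m^{1-\varepsilon}+m^{1-\varepsilon/2}-m^{1-3\tau}\big).$$
This is $o(1)$, because $3\tau<\varepsilon/2$.

Thus the conditional law of $\Pi_2$ given $(G,\Pi_1)$ is within $1-|\mathcal P_2|+o(1)$ of $\mathrm{PP}(\lambda_2Q)$. Averaging over $(G,\Pi_1)$ proves the lemma. ∎

**Proof of Lemma 9**

*The law of $x$.* Under $x\sim Q$, the rows of $B_x$ are independent Gaussians with covariance at least
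$$\big(\sigma/(4h\zeta d^3)\big)^2I=m^{2\tau-o(1)}I.$$
By Poisson summation, $B_x\bmod1$ is negligibly far from uniform. We may therefore treat the point $x$ of Step 4.2 as a draw from $Q$, independent of $(H,v)$, with $\bar B=B_x\bmod 1$.

*The truncation.* For any $t\in H[0,1)^k$,
$$\varphi(x-Jt)/\varphi(x)\le\exp\big(O(h)\|J^Tx\|\big).$$
The vector $J^Tx$ is a $k$-dimensional Gaussian with bounded covariance. Dropping the minimum in Step 4.3 therefore changes the intensity by a measure of negligible mass. Up to this error, the intensity of $\Pi_3$ is the average image of the measure $2np\,\varphi(x')\,dx$ under the map $x\mapsto x'$.

*Null oracles.* Here $t$ is independent of $x$, so the map is a translation. The image is $2npQ$.

*Keyed oracles.* By (4),
$$B_x^Ts=H^{-1}(FM)^Tx.$$
First suppose the labels have no noise. Then $t\equiv W^Tx-v$ modulo $\Lambda$.

Write $x=x_0+Ju$, with $u=W^Tx$ and $x_0\in\mathcal U$. By (5) this change of variables is a shear, so $dx=dx_0\,du$. For each $u_0\in v+\Lambda$, the map sends all $u$ in the cell $u_0+H[0,1)^k$ to $x'=x_0+Ju_0$.

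The image measure thus gives mass $2np\,|\det H|\,\varphi_k(u_0)$ to the set $\{W^Tx'=u_0\}$. On that set, $P_{\mathcal U}x'$ is standard Gaussian in $\mathcal U$. Averaging over $(H,v)$ with Lemma 1 gives the stated intensity.

Finally, restore the label noise. Except with negligible probability, all its values are at most some $\epsilon_0=m^{O(1)}2^{-m^{2c}}$. The probability that the noise changes the cell of any $W^Tx$ is $m^{O(1)}\epsilon_0$. Otherwise each $x'$ moves by $O(\epsilon_0)$, and its acceptance probability changes by $m^{O(1)}\epsilon_0$. Using the same acceptance coins in both processes gives the required coupling. ∎
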